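\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\On}{\mathrm{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\LIME}{\mathrm{LIME}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Algebraic Adversarial Attacks without Lie Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
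An algebraic adversarial attack applies a symmetry of a neural network to an input, so that the prediction is kept and the explanation is changed. Simpson et al.\ obtain such attacks through matrix Lie groups. We give an elementary proof of their theorem on base-point attribution methods, starting from the fact that each of their symmetries moves the input by a vector in the kernel of the first layer. For integrated gradients, one subtraction then gives the exact change in the explanation. This replaces both their invariance theorem and their genericity heuristic. The same fact shows that these symmetries never change Smooth Grad or C-LIME, so that the attack claimed on those two methods does not exist.
\end{abstract}

\section{Introduction}

Post-hoc explainability models report which features of an input were responsible for the output of a neural network. Such a report is of little use in a safety critical system if an adversary can alter it while leaving the output untouched. Inputs with this effect are usually found by optimisation \cite{ghorbani,dombrowski}. Simpson, Costanza, Millar, Cheng, Lim and Chew \cite{icmlc,source} propose to construct them from the symmetries of the first layer $L(y)=Wy+b$.

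Their central result, \cite[Theorem 5.5]{source}, states that these symmetries attack an invariant attribution method whenever a certain exceptional set has measure zero. Its proof invokes a norm estimate for the matrix exponential and two propositions of \cite{icmlc}, and ends with a substitution. Its application to integrated gradients, \cite[Corollary 5.7]{source}, takes two further ingredients. One is an invariance theorem for path methods, obtained from the chain rule and the polar decomposition. The other is a dimension count which suggests, but does not prove, that the exceptional set has measure zero.

We study the displacement $u=g\cdot x-x$ in place of the symmetry $g$. It lies in $\ker(W)$, so neither the network nor its gradient can detect it. This paper makes three contributions:
\begin{enumerate}
\item We prove \cite[Theorem 5.5]{source} from the definitions, without Lie theory and without its restriction to orthogonal matrices (Theorem \ref{thm:main}). The closing substitution is that of \cite{source}, and is the only step we need beyond Proposition \ref{prop:kernel}.
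\item We replace the whole argument for integrated gradients by one identity (Theorem \ref{thm:ig}). This is the principal simplification. It uses no invariance theorem, and it decides exactly when the exceptional set has measure zero.
\item We settle the other two results listed as main theorems in \cite{source}. The attack on Smooth Grad, \cite[Theorem 5.11]{source}, is false, and we prove that it fails for every symmetry (Theorem \ref{thm:sg}). The transfer of attacks from Smooth Grad to C-LIME, \cite[Theorem 5.13]{source}, is a true implication, and we include its proof.
\end{enumerate}
We read \cite[Theorem 5.5]{source} as its original proof does: the method is invariant under the symmetry being applied, and the conclusion holds with probability one over the direction and the base-point. Example \ref{ex:sharp} shows that the theorem is false without either convention.

The paper is arranged as follows. Section 2 reviews earlier work. Section 3 defines the attacks and records the one property of the symmetries that we use. Section 4 proves the theorems, and Section 5 concludes.

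\section{Related Work}

\subsection{Adversarial Explainability}

Ghorbani et al.\ \cite{ghorbani} and Dombrowski et al.\ \cite{dombrowski} manipulate explanations by iteratively perturbing the input. Simpson et al.\ \cite{icmlc} introduce algebraic attacks on integrated gradients, and theirs is the shortest earlier argument known to us. It proves invariance under rotations and under translations, moves the symmetry from the input to the base-point, and then asserts without proof that the two attributions differ.

Kindermans et al.\ \cite{kindermans} are the closest to our method. They shift the input by a constant vector and compensate in the bias, which gives a second network with the same predictions. They observe that gradients and Smooth Grad are unaffected, whereas integrated gradients picks up the shift through its factor $x-x'$. This mechanism is the one we use. For a shift in $\ker(W)$ their two networks coincide, and our point is that every attack on the input of the form considered in \cite{source} is such a shift.

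\subsection{Null Spaces and Attribution Methods}

Jayaram et al.\ \cite{jayaram} and Li and Short \cite{lishort} exploit the insensitivity of a network to $\ker(W)$, for input obfuscation and steganography respectively. Sundararajan et al.\ \cite{ig} introduce integrated gradients and its completeness property, which we use to show that an attack succeeds. Lundstrom and Razaviyayn \cite{four}, building on \cite{ig}, characterise the straight path by symmetry axioms; Proposition \ref{prop:paths} is a statement of the same kind. Agarwal et al.\ \cite{agarwal} show that Smooth Grad \cite{smoothgrad} agrees in expectation with C-LIME, a continuous variant of LIME.

\section{Algebraic Attacks and Neural Network Symmetries}

Throughout, $F=f\circ L\colon\R^n\to\R$ is a neural network with first layer $L(y)=Wy+b$, where $W$ is a $k\times n$ matrix. We fix an input $x\in\R^n$ and an error threshold $\varepsilon>0$. Whenever gradients appear, $F$ is locally Lipschitz and we set $\nabla F=0$ where $F$ is not differentiable. Thus $\nabla F$ is a locally bounded Borel function, and ReLU networks are included.

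\begin{definition}[\cite{source}]\label{def:attack}
A point $\tilde x$ is an \emph{adversarial attack} at $x$ on an explainability model $\phi$ if
\[
\text{1) } \|\tilde x-x\|_\infty\le\varepsilon,\qquad
\text{2) } F(\tilde x)=F(x),\qquad
\text{3) } \phi(F,\tilde x)\ne\phi(F,x).
\]
It is \emph{algebraic} if $\tilde x=g\cdot x$ for an element $g$ of a group acting on $\R^n$.
\end{definition}

The group used in \cite{source} is $H_W:=P_W\ltimes\ker(W)$, where $P_W=\{M\in\GL_n(\R):WM=W\}$. Its elements act on points and on functions by
\[
g\cdot y=My+c \quad (M\in P_W,\ c\in\ker(W)),\qquad (g\cdot F)(y)=F(g^{-1}\cdot y).
\]

\begin{proposition}\label{prop:kernel}
Let $y\in\R^n$.
\begin{enumerate}
\item[(a)] If $g\in H_W$, then $F(g\cdot y)=F(y)$ and $g\cdot y-y\in\ker(W)$.
\item[(b)] If $u\in\ker(W)$, then $F(y+u)=F(y)$ and $\nabla F(y+u)=\nabla F(y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
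Part (a) follows from $W(My+c)=Wy$. In (b), $F(\,\cdot+u)$ and $F$ are the same function by (a), so they have the same gradient.
\end{proof}

In particular, the orbit of $x$ under $H_W$ is $x+\ker(W)$. Condition 1) therefore needs no estimate: the admissible points are the $x+u$ with $u\in\ker(W)$ and $\|u\|_\infty\le\varepsilon$, and a translation reaches each of them. As in \cite{source}, a symmetry proposed as an attack is from now on assumed to satisfy condition 1).

\section{Attacks on Explainability Models}

\subsection{Invariant Attribution Methods}

A base-point attribution method $A$ assigns a number $A_v(x,x',F)$ to an input $x$, a base-point $x'$, a function $F$ and a direction $v$ in the unit sphere $S^{n-1}$. Feature attributions are obtained by letting $v$ run through an orthonormal basis. We say that $g\cdot x$ \emph{attacks $A$ at $(v,x')$} if it is an algebraic adversarial attack on the model $\phi(F,y)=A_v(y,x',F)$. It then changes the feature attributions in every orthonormal basis containing $v$.

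\begin{definition}[\cite{source}]
Let $G$ be a subgroup of the affine group $\Aff_n(\R)$. The method $A$ is \emph{$G$-invariant} if
\[
A_{g\cdot v}(g\cdot y,g\cdot x',g\cdot F)=A_v(y,x',F)
\]
for all $g\in G$ and all $y,x',v,F$. Here $g$ acts on directions by the orthogonal factor of its linear part; in particular, translations fix every direction.
\end{definition}

The next theorem is \cite[Theorem 5.5]{source}, with $H_W$ in place of its subgroup $(P_W\cap\On_n)\ltimes\ker(W)$. It requires no regularity of $F$.

\begin{theorem}\label{thm:main}
Let $A$ be $G$-invariant and let $g\in G\cap H_W$. If
\[
Z_g=\{(v,x')\in S^{n-1}\times\R^n : A_{g^{-1}\cdot v}(x,g^{-1}\cdot x',F)=A_v(x,x',F)\}
\]
has measure zero, then $g\cdot x$ attacks $A$ at almost every $(v,x')$.
\end{theorem}
\begin{proof}
Proposition \ref{prop:kernel}(a) gives condition 2) and $g^{-1}\cdot F=F$. Invariance under $g^{-1}$ therefore reads
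\[
A_v(g\cdot x,x',F)=A_{g^{-1}\cdot v}(x,g^{-1}\cdot x',F).
\]
Hence condition 3) fails exactly on $Z_g$.
\end{proof}

The proof shows that the hypothesis on $Z_g$ is equivalent to the conclusion. For a given method, the substance of the problem is thus to determine the set on which the attack fails. We now do this directly, without appeal to invariance or to Theorem \ref{thm:main}.

\subsection{Integrated Gradients and Equivariant Path Methods}

Integrated gradients in the direction $v$ is
\[
\IG_v(x,x',F)=\langle x-x',v\rangle\,\langle m(x,x'),v\rangle,
\qquad
m(x,x'):=\int_0^1\nabla F(x'+t(x-x'))\dd t .
\]
In the standard basis this is the usual vector $\IG(x,x',F)=(x-x')\odot m(x,x')$, where $\odot$ is the coordinatewise product.

\begin{theorem}\label{thm:ig}
Let $g\in H_W$ and $u=g\cdot x-x$. For every $v$ and $x'$,
\begin{equation}\label{eq:ig}
\IG_v(g\cdot x,x',F)-\IG_v(x,x',F)=\langle u,v\rangle\,\langle m(x,x'),v\rangle .
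\end{equation}
Consequently, $g\cdot x$ attacks $\IG$ at almost every $(v,x')$ if and only if $g\cdot x\ne x$ and $m(x,x')\ne0$ for almost every $x'$. Moreover, $m(x,x')\ne0$ for almost every $x'$ with $F(x')\ne F(x)$, and for every such $x'$ if $F$ is differentiable.
\end{theorem}
\begin{proof}
Replacing $x$ by $x+u$ moves the point $x'+t(x-x')$ by $tu\in\ker(W)$. By Proposition \ref{prop:kernel}, $m(x+u,x')=m(x,x')$, and subtraction gives \eqref{eq:ig}. The right-hand side vanishes for all $v$ if $u=0$ or $m(x,x')=0$, and otherwise only on two hyperplanes. With Fubini's theorem this gives the equivalence.

If $F$ is differentiable at $x'+t(x-x')$ for almost every $t\in[0,1]$, the fundamental theorem of calculus gives
\[
\langle m(x,x'),x-x'\rangle=F(x)-F(x'),
\]
so $m(x,x')\neq0$ when $F(x')\ne F(x)$. The differentiability condition holds for almost every $x'$ by the theorems of Rademacher and Fubini, since $x'\mapsto x'+t(x-x')$ is an affine bijection for each $t<1$.
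\end{proof}

\begin{remark}
If the level set $\{F=F(x)\}$ has measure zero, then every $g\in H_W$ that moves $x$ gives an attack at almost every $(v,x')$. This covers all non-constant real-analytic networks, such as those with sigmoid or tanh activations. It also covers every ReLU network that is not identically $F(x)$ on some non-empty open set, because such a network has finitely many affine pieces.
\end{remark}

This completes the proof for integrated gradients. The rest of the subsection concerns the scope of the result. First, for generic weights the attack is visible in the standard basis.

\begin{corollary}
Let $k<n$ and suppose that every $k\times k$ minor of $W$ is non-zero. If $g\in H_W$ moves $x$ and $m(x,x')\ne0$, then $\IG(g\cdot x,x',F)\ne\IG(x,x',F)$.
\end{corollary}
\begin{proof}
By \eqref{eq:ig} the difference is $u\odot m$, where $m=m(x,x')$. Any $k$ columns of $W$ form a basis of $\R^k$, so the non-zero vector $u\in\ker(W)$ has more than $k$ non-zero coordinates. As $F$ is constant along $\ker(W)$, its gradients are orthogonal to $\ker(W)$. Hence $m=W^{t}q$ for some $q\ne0$. Fewer than $k$ columns of $W$ are orthogonal to $q$, so $m$ has fewer than $k$ zero coordinates. Thus $u\odot m\ne0$.
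\end{proof}

Next, a family of piecewise $C^1$ paths $\gamma=\gamma_{x'}^{x}\colon[0,1]\to\R^n$ from $x'$ to $x$ defines the path method
\[
A_v^\gamma(x,x',F)=\int_0^1\langle\nabla F(\gamma(t)),v\rangle\,\langle\gamma'(t),v\rangle\dd t .
\]
The family is \emph{$G$-equivariant} if $\gamma_{g\cdot x'}^{g\cdot x}(t)=g\cdot\gamma_{x'}^{x}(t)$ for all $g\in G$ and all $x,x',t$. Theorem \ref{thm:ig} already covers every path method that is equivariant under $H_W$, and so every affinely equivariant one.

\begin{proposition}\label{prop:paths}
If $\ker(W)\ne\{0\}$ and the paths are $H_W$-equivariant, then $A^\gamma=\IG$.
\end{proposition}
\begin{proof}
Fix $0\ne z\in\ker(W)$. For $w\perp x-x'$ with $|\langle w,z\rangle|<1$, the map $y\mapsto y+\langle w,y-x'\rangle z$ has determinant $1+\langle w,z\rangle\ne0$ and belongs to $H_W$. It fixes $x$ and $x'$, hence also $\gamma(t)$, and so $\langle w,\gamma(t)-x'\rangle=0$. Such $w$ span $(x-x')^\perp$. If $x=x'$, the path is therefore constant and both methods vanish. Otherwise $\gamma(t)=x'+\lambda(t)(x-x')$ with $\lambda(0)=0$ and $\lambda(1)=1$, and the claim is the substitution rule
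\[
\int_0^1h(\lambda(t))\lambda'(t)\dd t=\int_0^1h(s)\dd s,\qquad h(s)=\langle\nabla F(x'+s(x-x')),v\rangle .
\]
This rule extends from continuous to locally bounded Borel $h$, since both sides integrate $h$ against compactly supported finite signed measures.
\end{proof}

Finally, the qualifications in Theorems \ref{thm:main} and \ref{thm:ig} cannot be removed.

\begin{example}\label{ex:sharp}
Let $n=2$ and $W=(1\ \ 0)$, and let $g$ be the translation by $u=(0,\varepsilon)$.
\begin{enumerate}
\item \emph{The symmetry must belong to $G$.} The method $A_v(x,x',F)=\langle x',v\rangle$ is invariant under the trivial group, and $Z_g=\{v_2=0\}$ has measure zero. Yet $A$ ignores $x$ and admits no attack.
\item \emph{``Almost every'' cannot become ``every''.} Take $F(y)=|y_1|$, $x=(1,0)$ and $A=\IG$, which is invariant under translations. Then $m(x,x')$ is a multiple of $(1,0)$ that vanishes only when $x'_1=-1$, so $Z_g$ has measure zero. By \eqref{eq:ig}, the attack fails in all directions when $x'_1=-1$, and in both coordinate directions for all $x'$.
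\item \emph{The conditions of Theorem \ref{thm:ig} are needed in \cite[Corollary 5.7]{source}}, which asks only that the symmetry is not the identity. The reflection $\mathrm{diag}(1,-1)\in P_W$ fixes $x=(1,0)$. For $F(y)=\max(y_1,0)$ and $x=(-1,0)$, we have $m(x,x')=0$ on the half-plane $x'_1<0$, where no symmetry gives an attack.
\end{enumerate}
\end{example}

\subsection{Smooth Grad and LIME}

Let $a,a_1,\dots,a_d$ be independent samples from $\mathcal N(0,\Sigma)$. Smooth Grad and its expected form are
\[
\SG(F,x,\Sigma)=\frac1d\sum_{i=1}^d\nabla F(x+a_i),\qquad
\overline{\SG}(F,x,\Sigma)=\E\,\nabla F(x+a).
\]
For invertible $\Sigma$, the C-LIME explanation $\LIME(F,x,\Sigma)$ is the slope $w$ of the pair $(w,\beta)$ minimising $\E\,(F(x+a)-\beta-\langle w,a\rangle)^2$. When $\overline{\SG}$ and $\LIME$ are evaluated at a point $y$, we assume that $\E\,\|\nabla F(y+a)\|_2$ and $\E\,F(y+a)^2$ are finite, so that both are defined.

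\begin{theorem}\label{thm:sg}
For every $g\in H_W$, each of $\SG$ (with the same samples), $\overline{\SG}$ and $\LIME$ takes the same value at $g\cdot x$ as at $x$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:kernel}, $F(g\cdot x+a)=F(x+a)$ and $\nabla F(g\cdot x+a)=\nabla F(x+a)$ for every $a\in\R^n$.
\end{proof}

With fresh samples the two Smooth Grad outputs have the same distribution, so any difference between them is sampling noise. Thus \cite[Theorem 5.11]{source}, which states that every non-identity element of $H_W$ attacks Smooth Grad, is false whenever $H_W$ is non-trivial. Its proof follows that of \cite[Theorem 5.5]{source} without checking the measure zero hypothesis, and here the attack fails in every direction.

It follows that \cite[Theorem 5.13]{source} is vacuous on $H_W$. For arbitrary points it holds for the expected form of Smooth Grad, which is the form in the equivalence it relies on. The proof below is that of Agarwal et al.\ \cite{agarwal}, with Stein's Gaussian integration by parts written out.

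\begin{theorem}
Let $\Sigma$ be invertible. A point is an adversarial attack on $\overline{\SG}$ if and only if it is an adversarial attack on $\LIME$.
\end{theorem}
\begin{proof}
We show that the two methods agree at each point $y$. The normal equations for least squares give $w=\Sigma^{-1}\E[F(y+a)a]$. The Gaussian density $p$ satisfies $\nabla p(a)=-p(a)\Sigma^{-1}a$. The locally Lipschitz function $a\mapsto F(y+a)p(a)$ and its gradient are both integrable, so its gradient has integral zero. That is, $\E\,\nabla F(y+a)=\Sigma^{-1}\E[F(y+a)a]=w$.
\end{proof}

\section{Conclusions and Future Work}

On a given input, a symmetry of the first layer acts as a translation along $\ker(W)$. This fact suffices to prove the attack theorem for invariant attribution methods, and it removes the matrix exponential, the invariance theorem and the dimension count from the analysis of integrated gradients. It also separates the methods: integrated gradients is exposed through its factor $x-x'$, while Smooth Grad and C-LIME have no such factor and are unchanged. A natural next question is which explanations are changed by non-linear symmetries of a network, for which the gradient need not be constant along orbits.

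\end{document}
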